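\documentclass[runningheads]{llncs}
\usepackage[T1]{fontenc}
\usepackage{amsmath,amsfonts,amssymb,algorithm,algorithmic}
\newtheorem{assumption}{Assumption}
\newcommand{\E}{\mathbb{E}}
\newcommand{\R}{\mathbb{R}}
\newcommand{\ip}[2]{\langle #1,#2\rangle}
\newcommand{\cC}{\mathcal{C}}
\newcommand{\cR}{\mathcal{R}}

\begin{document}

\title{Differentially Private Sparse Linear Regression with Heavy-tailed Responses and Arbitrary Covariates}
\author{Claude}
\date{Autonomous unpublished manuscript}
\titlerunning{Private Regression with Arbitrary Covariates}
\institute{}
\maketitle

\begin{abstract}
Guarantees for differentially private (DP) linear regression usually need regular covariates, even when the responses may be heavy-tailed. We remove this requirement. The covariates may have any distribution on $\{-U,\dots,U\}^d$, and the noise needs only a conditional $(1+\zeta)$-th moment, where $\zeta\in(0,1]$. For an $s$-sparse parameter we obtain truncated prediction error
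\[
\tilde O\Bigl(\Bigl(\frac{s}{n\varepsilon}\Bigr)^{\frac{\zeta}{1+\zeta}}+\frac{\mathrm{poly}(s)\,\log^* U}{n\varepsilon}\Bigr)
\]
under $(\varepsilon,\delta)$-DP, where $\log^*$ is the iterated logarithm. For $s=d$ we attain this bound in polynomial time. We prove a lower bound of the same form, with $s$ in place of $\mathrm{poly}(s)$. In particular, private regression with unbounded covariates is impossible already in dimension two, even with Gaussian noise and a bounded regression function. Our main tool is a polynomial-time private preconditioner for arbitrary distributions that uses about $\mathrm{poly}(d)\log^*U$ samples. It also gives a polynomial-time private learner for halfspaces with this dependence on $d$ and $U$. To our knowledge, all earlier learners with such a sample size take time exponential in $d$.
\end{abstract}

\section{Introduction}

Differential privacy \cite{dmns} limits the influence of any one record on the result of an analysis. In linear regression a record can be influential in two ways: through a large residual, or through a covariate vector of high leverage. Both are common in biomedical and financial data.

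Recent work handles large residuals. Tian, Ding, Tao, Xiang and Wang \cite{tian} study sparse regression when the noise has only a $(1+\zeta)$-th moment. They combine the Huber loss with private hard thresholding, and their privacy term is of order $s^{\frac{1+2\zeta}{2+2\zeta}}(n\varepsilon)^{-\frac{\zeta}{1+\zeta}}$ up to logarithms. High leverage is excluded by assumption: their covariates are sub-Gaussian, the covariance is well conditioned, and the parameter lies in a ball of constant radius. Without privacy, prediction is possible with no condition on the covariates \cite{mvz}. This raises the question: what does a private algorithm need to assume about the covariates?

\medskip
\noindent{\bf Our Contributions.} We show that it needs a finite domain and nothing else. The size of that domain enters only through its iterated logarithm, in a term of lower order in $n$.

\begin{enumerate}
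\item We propose DP-Round. Given samples from any distribution on a finite grid, it releases an ellipsoid that contains almost all of the mass and in which the clipped data are spread in every direction. It runs in polynomial time and uses about $\mathrm{poly}(d)\log^*U$ samples (Theorems~\ref{thm:priv} and~\ref{thm:round}).

\item Building on it, the polynomial-time algorithm DP-GD-R attains error
\[
\tilde O\Bigl(\Bigl(\frac{d}{n\varepsilon}\Bigr)^{\frac{\zeta}{1+\zeta}}+\frac{d^{8}\log^*U}{n\varepsilon}\Bigr)
\]
for every covariate distribution (Theorem~\ref{thm:dense}). For sparse parameters, the algorithm DP-EM-R replaces $d$ by $s\log(dn)$ in the first term and $d^8$ by $s^{11}$ in the second (Theorem~\ref{thm:sparse}). It does not run in polynomial time.

\item We show that the first term and the factor $\log^*U/(n\varepsilon)$ are both necessary, even for algorithms that output nonlinear predictors (Theorem~\ref{thm:lower}).

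\item As a by-product, we learn halfspaces privately in polynomial time with nearly optimal dependence on the domain size (Theorem~\ref{thm:half}).
\end{enumerate}

\section{Related Work}

Private sparse regression under regular designs is studied in \cite{cwz} for light-tailed noise and in \cite{hu,tian,chang} for heavy-tailed noise. In low dimensions, the dependence on the condition number has been removed for hypercontractive covariates \cite{lko}, for Gaussian covariates \cite{abmt}, and for datasets with no point of high leverage or large residual \cite{issp}. Each of these results restricts the shape of the design. For arbitrary designs one can run the exponential mechanism \cite{mt} over a net, at a cost polynomial in $\log U$.

The iterated logarithm governs the private interior point problem and private learning of thresholds \cite{bnsv,almm,clnss}. Halfspaces can be learned with $\mathrm{poly}(d)\,2^{O(\log^*U)}$ samples \cite{bmns,kmst}, and with about $\mathrm{poly}(d)\log^*U$ samples \cite{nty}. These methods take time exponential in $d$. The polynomial-time methods of \cite{kmmst} for linear inequalities pay a polynomial in $\log U$.

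We borrow two ideas from this literature. One is to fix a point of a convex set one coordinate at a time \cite{bmns,kmst}. The other is to obtain each coordinate as an interior point of proposals from disjoint blocks of data \cite{nty}. Those papers work with depth regions, which are hard to compute. Our new step is to select a \emph{matrix} instead, from convex sets that are stable under sampling and have an efficient separation oracle.

These sets relax the fixed-point equation of Maronna's scatter estimator \cite{maronna}. Related non-private tools are outlier removal \cite{bfkv}, leverage-reducing reweighting \cite{clmmps} and the Forster decomposition \cite{dkt}. The later stages of our algorithms adapt shrinking clipping thresholds \cite{vtj}, regression depth \cite{rh}, selection from private candidates \cite{lt} and boosting by filtering \cite{dw}. Our lower bound embeds a deep mistake tree in a linear model. That such trees obstruct private classification is known from \cite{almm,fhmst}.

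\section{Preliminaries}

Throughout, $0<\varepsilon\le1$ and $0<\delta\le1/2$. The letters $c,C,C_0,\dots$ denote positive absolute constants. We use the convention $\log^*\ge1$. The notation $\tilde O$ hides powers of $\log(nd/\delta)$ and nothing that depends on $U$. We write $\|\cdot\|$ for the Euclidean and operator norms, and $\|v\|_M^2=v^\top Mv$. In running times, square roots and draws of noise have unit cost.

\begin{definition}[Differential Privacy \cite{dmns}]
An algorithm $\mathcal A$ is $(\varepsilon,\delta)$-DP if $\Pr[\mathcal A(D)\in E]\le e^\varepsilon\Pr[\mathcal A(D')\in E]+\delta$ for every event $E$ and all datasets $D,D'$ that differ in one record.
\end{definition}

\begin{definition}[Gaussian Mechanism]
If replacing one record moves a vector statistic by at most $S$ in Euclidean norm, the Gaussian mechanism adds independent $N(0,CS^2\log(2/\delta)/\varepsilon^2)$ noise to each coordinate. It is $(\varepsilon,\delta)$-DP.
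\end{definition}

We use group privacy and advanced composition \cite{dr}. We also use that $(\varepsilon,\delta)$-DP steps run adaptively on disjoint parts of the data are together $(\varepsilon,\delta)$-DP.

An \emph{interior point} of $a_1,\dots,a_N$ in a finite ordered set $\Gamma$ is any $a\in\Gamma$ with $\min_ia_i\le a\le\max_ia_i$.

\begin{lemma}[\cite{clnss}]\label{lem:ip}
There is an $(\varepsilon,\delta)$-DP algorithm that returns an interior point with probability at least $1-\phi$ whenever
\[
N\ge C\varepsilon^{-1}\log^*|\Gamma|\cdot\log^2\bigl(\log^*|\Gamma|/(\phi\delta)\bigr).
\]
When $\Gamma$ is an interval of integers, it runs in time polynomial in $N$ and $\log|\Gamma|$.
\end{lemma}

\begin{lemma}[\cite{bnsv}]\label{lem:iplow}
If a $(1/5,\,1/(50N^2))$-DP algorithm returns an interior point of every input in $\Gamma^N$ with probability at least $3/4$, then $N\ge c\log^*|\Gamma|$.
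\end{lemma}

We observe $n$ i.i.d.\ records from the model $y=\ip{x}{\beta^*}+\xi$, where $\beta^*\in\R^d$ has at most $s$ nonzero entries.

\begin{assumption}\label{as:x}
For a known integer $U\ge2$, we have $x\in\{-U,\dots,U\}^d$ and $\|\beta^*\|_\infty\le U$. The distribution of $x$ is otherwise arbitrary.
\end{assumption}

\begin{assumption}\label{as:noise}
For a known $\zeta\in(0,1]$, we have $\E[\xi\mid x]=0$ and $\E[|\xi|^{1+\zeta}\mid x]\le1$.
\end{assumption}

After rescaling, Assumption~\ref{as:x} covers any finite-precision format. Double precision corresponds to $U=2^{2098}$, for which $\log^*U=5$. The noise may depend on $x$.

The error of a predictor $f$ is
\[
\cR(f)=\E_x\min\bigl\{|f(x)-\ip{x}{\beta^*}|,\,1\bigr\},
\]
and $\cR(\beta)$ is the error of $x\mapsto\ip{x}{\beta}$. Some truncation is needed even without privacy, because a huge covariate of probability $n^{-2}$ will usually not be observed. For well-conditioned sub-Gaussian designs, the Paley--Zygmund inequality shows that $\cR(\beta)$ is at least a constant times $\min\{\|\beta-\beta^*\|,1\}$. There it also controls the estimation error.

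\section{DP Ellipsoidal Rounding}

Let $Q$ be a distribution on $\{-V,\dots,V\}^p$. For a positive definite matrix $B$, define
\[
\omega_B(z)=\min\Bigl\{1,\frac1{z^\top B^{-1}z}\Bigr\},\qquad
F_Q(B)=\E_Q\bigl[\omega_B(z)\,zz^\top\bigr],
\]
with $\omega_B(0)=1$. The vector $\sqrt{\omega_B(z)}\,z$ is $z$ clipped to the ellipsoid $\{z^\top B^{-1}z\le1\}$, and $F_Q(B)$ is the second moment of the clipped data.

We want $B$ large enough that few points are clipped, and small enough that $F_Q(B)$ is comparable to $B$. The key observation is that $\omega_B(z)$ is concave in $B$, so both requirements are convex constraints. Moreover, in any direction $u$, one record contributes at most $u^\top Bu$ to the second moment. The constraints can therefore be estimated from a sample whose size does not depend on $V$.

Fix rational parameters $\eta\in(0,1/2]$ and $\rho\in(0,1]$, and put
\[
t=\frac{\eta}{4p},\quad \Lambda=\frac{pV^2}{t},\quad J=\frac{p(p+1)}2,\quad h=\frac1{4J},\quad \Delta=\frac{h\eta\rho}{32}.
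\]
For $\lambda\in[1,2]$, let $\cC_Q(\lambda)$ be the set of symmetric matrices $B$ with
\begin{equation}\label{eq:C}
\frac{\rho}{\lambda}I\preceq B\preceq\lambda\Lambda I,\qquad
\E_Q[1-\omega_B]\le\frac{\lambda\eta}2,\qquad
\frac{2t}{\lambda}B\preceq F_Q(B)+\rho I .
\end{equation}
We identify a symmetric matrix with its $J$ upper-triangular entries, listed in a fixed order. Algorithm~\ref{alg:round} releases these entries one at a time and increases $\lambda$ slightly at each step.

\begin{algorithm}[ht]
\caption{DP Ellipsoidal Rounding (DP-Round)}\label{alg:round}
\textbf{Input}: $z_1,\dots,z_n$, parameters $\eta,\rho,\varepsilon,\delta$.\quad
\textbf{Output}: a symmetric matrix $B$.
\begin{algorithmic}[1]
\STATE Let $\Gamma=\Delta\mathbb Z\cap[-2\Lambda,2\Lambda]$, $\varepsilon_0=\varepsilon/(4\sqrt{J\log(2/\delta)})$ and $\delta_0=\delta/(2J)$.
\STATE Split the data into $N=\lceil C\varepsilon_0^{-1}\log^*|\Gamma|\log^2(n/\delta)\rceil$ blocks of size $\lfloor n/N\rfloor$, with empirical distributions $Q_1,\dots,Q_N$.
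\FOR{$j=0$ to $J-1$}
\STATE Set $\lambda_j=1+4hj$.
\FOR{$i=1$ to $N$}
\STATE Use the ellipsoid method to look for a matrix in $\cC_{Q_i}(\lambda_j+2h)$ whose first $j$ entries are $b_1,\dots,b_j$.
\STATE Let $a_i\in\Gamma$ be its entry $j+1$, rounded toward zero. If the search fails, let $a_i=0$.
\ENDFOR
\STATE Let $b_{j+1}$ be the output of Lemma~\ref{lem:ip} on $a_1,\dots,a_N$ with parameters $(\varepsilon_0,\delta_0)$.
\ENDFOR
\STATE \textbf{return} the matrix $B$ with entries $b_1,\dots,b_J$.
\end{algorithmic}
\end{algorithm}

Each search runs for as many iterations as the ellipsoid method needs when the target set contains a ball of radius $\Delta/2$ in the free entries.

\begin{theorem}\label{thm:priv}
DP-Round is $(\varepsilon,\delta)$-DP. Its running time is polynomial in $n$, $p$, $\log V$ and the bit lengths of $\eta$ and $\rho$.
\end{theorem}

\begin{theorem}\label{thm:round}
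Let $z_1,\dots,z_n$ be i.i.d.\ from any distribution $Q$ on $\{-V,\dots,V\}^p$, and suppose that
\begin{equation}\label{eq:n}
n\ge\frac{C\,p^8\,\log^*(V/\rho)\,\log^2n\,\log^{5/2}(n/\delta)}{\eta\,\varepsilon}.
\end{equation}
With probability at least $1-n^{-2}$, the output of DP-Round satisfies
\begin{equation}\label{eq:round}
B\succeq\frac\rho2I,\qquad \E_Q[1-\omega_B]\le\eta,\qquad tB\preceq F_Q(B)+\rho I .
\end{equation}
\end{theorem}

\noindent\textbf{Remark.} The term $\rho I$ allows $Q$ to lie in a proper subspace. Since $\rho$ enters \eqref{eq:n} only through $\log^*$, we can take it exponentially small in the input length.

\section{DP Gradient Descent with Rounding}

We first treat $s=d$. Put $V=dU^2$ and $\rho=1/(n^2(1+dU^2))$. Let $\tilde y$ be $y$ clipped to $[-V,V]$ and rounded to the nearest integer. We apply DP-Round to $z=(x,\tilde y)$ and write
\begin{equation}\label{eq:blocks}
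B=\begin{pmatrix}M&B_{xy}\\ B_{xy}^\top&B_{yy}\end{pmatrix},\qquad \beta^0=M^{-1}B_{xy}.
\end{equation}
Lemma~\ref{lem:anchor} shows that $\|\beta^0-\beta^*\|_M\le3/t$, which no longer involves $U$. Algorithm~\ref{alg:gd} then runs preconditioned gradient descent with weights $\omega_M(x)$. These weights do not depend on $y$, so the noise stays centered.

We clip the whole gradient rather than the residual. This amounts to a Huber loss whose threshold is smaller at points of high leverage. Such points are rare, so their larger bias does not affect the rate.

\begin{algorithm}[ht]
\caption{DP Gradient Descent with Rounding (DP-GD-R)}\label{alg:gd}
\textbf{Input}: $\{(x_i,y_i)\}_{i=1}^n$, parameters $\zeta,\varepsilon,\delta$.\quad
\textbf{Output}: $\beta^T$.
\begin{algorithmic}[1]
\STATE Let $T=\lceil\log_2(6n^2)\rceil$, $m=\lfloor n/(2T+2)\rfloor$, $\tau=(m\varepsilon/d)^{1/(1+\zeta)}$, $\ell=\log(nd/\delta)$.
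\STATE Run DP-Round on half of the data and form $M,\beta^0$ by \eqref{eq:blocks}. Split the other half into $T+1$ batches of size $m$.
\STATE On one batch, apply the Gaussian mechanism to the upper triangle of the average of $\omega_M(x)M^{-1/2}xx^\top M^{-1/2}$, with sensitivity $2/m$. Call the resulting symmetric matrix $A$, and set $H=M^{1/2}AM^{1/2}+\rho I$.
\FOR{$k=0$ to $T-1$}
\STATE Set $r_k=6n2^{-k}+C_0\ell\tau^{-\zeta}$ and $G_k=2r_k/t+\tau\sqrt d$.
\STATE On a fresh batch, clip each vector $\omega_M(x)H^{-1/2}x\,(y-\ip{x}{\beta^k})$ to norm $G_k$. Apply the Gaussian mechanism to their average, with sensitivity $2G_k/m$, to get $g_k$.
\STATE $\beta^{k+1}=\beta^k+H^{-1/2}g_k-\rho H^{-1}\beta^k$.
\ENDFOR
\STATE \textbf{return} $\beta^T$.
\end{algorithmic}
\end{algorithm}

In each call to DP-Round in this section and the next, $\eta$ is within a factor of two of the smallest value allowed by \eqref{eq:n}. If this exceeds $1/2$, the error bounds are trivial and we return $0$. DP-GD-R also returns $0$ if $B$ or $H$ is not positive definite.

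\begin{theorem}\label{thm:dense}
DP-GD-R is $(\varepsilon,\delta)$-DP and runs in time $\mathrm{poly}(n,d,\log U)$. Under Assumptions~\ref{as:x} and~\ref{as:noise},
\[
\E\,\cR(\beta^T)\le\tilde O\Bigl(\Bigl(\frac{d}{n\varepsilon}\Bigr)^{\frac{\zeta}{1+\zeta}}+\frac{d^8\log^*U}{n\varepsilon}\Bigr).
\]
\end{theorem}

\noindent\textbf{Remark.} The proof gives more when $\eta\le1/2$. With high probability, the first term bounds the untruncated error $(\E[\omega_M(x)\ip{x}{\beta^T-\beta^*}^2])^{1/2}$, and the second bounds $\E[1-\omega_M(x)]$. Since $M$ can be published, a user can see which covariates were downweighted.

\section{DP Exponential Mechanism with Rounding}

When $d\gg n$ we cannot round all coordinates at once. Instead we use DP-Round on a random support to build a private \emph{prior}. This prior gives mass $e^{-O(s\log(dn))}$ to accurate parameters, whatever $U$ is.

A \emph{candidate} is a pair $\theta=(\beta,E)$, where $\beta$ is $s$-sparse and $E\subseteq\R^d$ is a region on which $\beta$ claims to be accurate. Let $\psi_\tau$ denote clipping to $[-\tau,\tau]$. On a sample of size $m$, define
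\begin{align*}
\mathrm{score}(\theta)={}&\max_{\|u\|_0\le2s}\ \sum_{i:\,x_i\in E}\psi_\tau\bigl(y_i-\ip{x_i}{\beta}\bigr)\operatorname{sign}\ip{x_i}{u}\\
&+\bigl(\#\{i:x_i\notin E\}-4\eta m\bigr)_+ .
\end{align*}
The score is nonnegative, because $u=0$ is allowed.

\begin{algorithm}[ht]
\caption{DP Exponential Mechanism with Rounding (DP-EM-R)}\label{alg:em}
\textbf{Input}: $\{(x_i,y_i)\}_{i=1}^n$, parameters $s,\zeta,\varepsilon,\delta$.\quad
\textbf{Output}: $\hat\beta$.
\begin{algorithmic}[1]
\STATE Split the data into $D_1,D_2$, each of size $m=\lfloor n/2\rfloor$. Let $K=Cs\log(dn)$, $\tau=(m\varepsilon/K)^{1/(1+\zeta)}$, $\nu=\varepsilon/(16\tau)$ and $w_0=e^{-C_1K}$. If $\tau<4$, return $0$.
\STATE Let $\pi$ be the distribution, given $D_1$, of the following candidate.
\STATE \quad Draw a uniform set $S\subseteq[d]$ of size $s$.
\STATE \quad Run DP-Round on the vectors $(x_S,\tilde y)$ of $D_1$ with privacy $(\varepsilon/2,\delta w_0/3)$. If its output is not positive definite, the candidate is $(0,\emptyset)$.
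\STATE \quad Otherwise form $M,\beta^0$ by \eqref{eq:blocks} and draw $v$ uniformly from the ball of radius $4/t$ in $\R^s$. Set $\beta_S=\beta^0+M^{-1/2}v$, $\beta_{S^c}=0$ and $E=\{x:x_S^\top M^{-1}x_S\le2\}$.
\STATE Let $w(\theta)=\exp(-\nu\cdot\mathrm{score}(\theta))$, computed on $D_2$, and let $Z=w_0+\int w\,d\pi$.
\STATE With probability $w_0/Z$, \textbf{return} $0$. Otherwise draw $\theta=(\beta,E)$ from the distribution proportional to $w\,d\pi$ and \textbf{return} $\beta$.
\end{algorithmic}
\end{algorithm}

\begin{theorem}\label{thm:sparse}
DP-EM-R is $(\varepsilon,\delta)$-DP and its output is $s$-sparse. Under Assumptions~\ref{as:x} and~\ref{as:noise},
\[
\E\,\cR(\hat\beta)\le C\Bigl(\frac{s\log(dn)}{n\varepsilon}\Bigr)^{\frac{\zeta}{1+\zeta}}+\tilde O\Bigl(\frac{s^{11}\log^*U}{n\varepsilon}\Bigr).
\]
\end{theorem}

\noindent\textbf{Remark.} The exponent of $s$ in the leading term is $\frac{\zeta}{1+\zeta}$, compared with $\frac{1+2\zeta}{2+2\zeta}$ in \cite{tian}. The lack of a polynomial running time is expected. Even without privacy, there is complexity-theoretic evidence against efficient sparse estimators with optimal rates on arbitrary designs \cite{zwj}.

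\section{Lower Bound}

\begin{theorem}\label{thm:lower}
Let $2\le s\le d$, $n\ge2$, $\delta\le\varepsilon/50$ and $\log U\ge\max\{C,\log^3n\}$. For every $(\varepsilon,\delta)$-DP algorithm that outputs a predictor $\hat f$, there is a model satisfying Assumptions~\ref{as:x} and~\ref{as:noise} for which
\[
\E\,\cR(\hat f)\ge c\min\Bigl\{1,\ \Bigl(\frac{s}{n\varepsilon}\Bigr)^{\frac{\zeta}{1+\zeta}}+\frac{s}{n\varepsilon}\min\bigl\{\log^*U,\sqrt{\varepsilon/\delta}\bigr\}\Bigr\}.
\]
The bound given by the second summand holds even if $\xi\sim N(0,1)$ is independent of $x$, $\|\beta^*\|_\infty\le1$, and $|\ip{x}{\beta^*}|\le1$ almost surely.
\end{theorem}

\noindent\textbf{Remark.} For $\delta\le\varepsilon/(\log^*U)^2$, this matches Theorem~\ref{thm:sparse} up to logarithms and the power of $s$ in the second term. If $\delta\le n^{-2}$ as well as $\delta\le\varepsilon/50$, letting $U\to\infty$ gives a constant lower bound for $s=d=2$. So no private algorithm is uniformly consistent over unbounded covariates.

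\section{Application to Halfspaces}

\begin{theorem}\label{thm:half}
Let $x$ have any distribution on $\{-U,\dots,U\}^d$, and let $y\in\{\pm1\}$ be its label under an unknown halfspace. For every $\alpha\in(0,1/2)$, there is an $(\varepsilon,\delta)$-DP algorithm that uses
\[
n=\mathrm{poly}(d,1/\alpha)\cdot\tilde O\bigl(\varepsilon^{-1}\log^*U\bigr)
\]
samples, runs in time $\mathrm{poly}(n,\log U)$, and with probability at least $0.9$ outputs a classifier of error at most $2\alpha$.
\end{theorem}

\noindent\textbf{Remark.} The classifier can be evaluated in polynomial time but is not a halfspace. The $\Omega(\log^*U)$ lower bound of \cite{almm} applies to such learners too.

\section{Conclusion}

With heavy-tailed responses, the optimal leading rate of private regression is attainable for every covariate distribution on a finite domain. The domain costs a lower-order term proportional to $\log^*U$, and this cost cannot be removed. We have not determined the power of $s$ in that term: our bounds place it between $1$ and $11$. The results are theoretical, and a practical method would need a much cheaper rounding step.

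\appendix

\section{Lemmas for Theorems \ref{thm:priv} and \ref{thm:round}}

\begin{lemma}\label{lem:omega}
For each $z$, the map $B\mapsto\omega_B(z)$ is concave and nondecreasing on positive definite matrices. Also $\omega_{aB}(z)\ge a\,\omega_B(z)$ for $0<a\le1$, and $\omega_B(z)zz^\top\preceq B$.
\end{lemma}

\begin{proof}
The case $z=0$ is trivial. For $z\ne0$, Cauchy--Schwarz gives
\begin{equation}\label{eq:var}
\frac1{z^\top B^{-1}z}=\min\{u^\top Bu:\ip uz=1\},
\end{equation}
with minimizer $u=B^{-1}z/(z^\top B^{-1}z)$. So $\omega_B(z)$ is the minimum of $1$ and a family of nondecreasing linear functions of $B$. This gives the first three claims. Equation \eqref{eq:var} also gives $\omega_B(z)\ip uz^2\le u^\top Bu$ for all $u$. \qed
\end{proof}

\begin{lemma}\label{lem:exist}
For every $Q$, the sets $\cC_Q(\lambda)$ are convex, and $\cC_Q(1)$ is nonempty.
\end{lemma}

\begin{proof}
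By Lemma~\ref{lem:omega}, the functions $\E_Q\omega_B$ and $u^\top F_Q(B)u$ are concave in $B$. Hence each constraint in \eqref{eq:C} is convex.

Let $B_0=\Lambda I$ and $B_{k+1}=(F_Q(B_k)+\rho I)/(2t)$. Since $F_Q\preceq pV^2I$, we have $B_1\preceq B_0$. Since $F_Q$ is nondecreasing, the whole sequence decreases. It is bounded below by $\rho I$. By continuity, its limit $B$ satisfies $2tB=F_Q(B)+\rho I$. Multiplying by $B^{-1}$ and taking traces gives
\[
\frac\eta2=2tp\ge\E_Q\min\{z^\top B^{-1}z,1\}\ge\Pr{}_Q[z^\top B^{-1}z>1]\ge\E_Q[1-\omega_B].
\]
Thus $B\in\cC_Q(1)$. \qed
\end{proof}

\begin{lemma}\label{lem:fat}
Let $1\le\lambda\le2-h$ and $B\in\cC_Q(\lambda)$. Every symmetric $B'$ with $\|B'-B\|\le\Delta$ lies in $\cC_Q(\lambda+h)$.
\end{lemma}

\begin{proof}
Put $\kappa=2\Delta/\rho=h\eta/16$. Since $B\succeq\rho I/2$, we have $(1-\kappa)B\preceq B'\preceq(1+\kappa)B$. Lemma~\ref{lem:omega} gives $\omega_{B'}\ge(1-\kappa)\omega_B$. Therefore $\E_Q[1-\omega_{B'}]\le\lambda\eta/2+\kappa$, and
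\[
F_Q(B')+\rho I\succeq(1-\kappa)\frac{2t}{\lambda}B\succeq\frac{1-\kappa}{1+\kappa}\cdot\frac{2t}{\lambda}B'.
\]
All constraints now follow from $\kappa\le h\eta/2$ and $\lambda\frac{1+\kappa}{1-\kappa}\le\lambda+6\kappa\le\lambda+h$. \qed
\end{proof}

\begin{lemma}\label{lem:sample}
Let $\hat Q$ be the empirical distribution of
\[
m\ge\frac{C\,(p^2\log(1/t)+\log(1/\phi))}{h^2t}
\]
independent draws from $Q$. With probability at least $1-\phi$, for all $\lambda\in[1,2-h]$,
\[
\cC_Q(\lambda)\subseteq\cC_{\hat Q}(\lambda+h)\quad\text{and}\quad\cC_{\hat Q}(\lambda)\subseteq\cC_Q(\lambda+h).
\]
\end{lemma}

\begin{proof}
Consider all functions $1-\omega_B$, together with all functions $f_{B,u}(z)=\omega_B(z)\ip uz^2$ where $u^\top Bu=1$. They take values in $[0,1]$ by Lemma~\ref{lem:omega}. For $r\in[0,1)$,
\begin{align*}
f_{B,u}(z)>r&\iff\ip uz^2>r\ \text{ and }\ \ip uz^2>r\,z^\top B^{-1}z,\\
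1-\omega_B(z)>r&\iff(1-r)\,z^\top B^{-1}z>1 .
\end{align*}
Each inequality on the right defines a halfspace in the $O(p^2)$ features $(r,zz^\top,rzz^\top)$. So the class has pseudo-dimension $O(p^2)$.

We use the following theorem of \cite{lls}. For a $[0,1]$-valued class of pseudo-dimension $v$, a sample of size $C(v\log(1/\mu)+\log(1/\phi))/(\gamma^2\mu)$ ensures, with probability at least $1-\phi$, that
\[
|a-a'|\le\gamma(a+a'+\mu)
\]
for the population mean $a$ and empirical mean $a'$ of every function in the class. Take $\gamma=h/12$ and $\mu=2t$. The inequality is symmetric in $a$ and $a'$, so it suffices to prove the first inclusion. Let $B\in\cC_Q(\lambda)$.

For the function $1-\omega_B$ we have $a\le\lambda\eta/2$. Hence
\[
a'\le\frac{\lambda\eta}2+\frac{\gamma\lambda\eta+2\gamma t}{1-\gamma}\le\frac{\lambda\eta}2+6\gamma\eta=\frac{(\lambda+h)\eta}2 .
\]

For $f_{B,u}$, the last constraint in \eqref{eq:C} says that $a\ge a_0:=2t/\lambda-\rho\|u\|^2$. Note that $a_0\le2t$. If $a_0\le0$, then $a'\ge a_0$. Otherwise
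\[
a'\ge\frac{(1-\gamma)a_0-2\gamma t}{1+\gamma}\ge a_0-6\gamma t=a_0-\frac{th}2 .
\]
Since $2t/\lambda-2t/(\lambda+h)\ge th/2$, in both cases $a'\ge2t/(\lambda+h)-\rho\|u\|^2$. This holds for every $u$ with $u^\top Bu=1$, so $B\in\cC_{\hat Q}(\lambda+h)$. \qed
\end{proof}

\section{Proof of Theorem \ref{thm:priv}}

\begin{proof}
\textbf{Privacy.} Given $b_1,\dots,b_j$, the proposal $a_i$ depends only on block $i$. Replacing one record changes at most one proposal, so each of the $J$ steps is $(\varepsilon_0,\delta_0)$-DP. Advanced composition gives privacy parameters
\[
\varepsilon_0\sqrt{2J\log(2/\delta)}+2J\varepsilon_0^2\le\varepsilon\qquad\text{and}\qquad J\delta_0+\delta/2=\delta .
\]

\textbf{Running time.} We give an exact separation oracle for $\cC_{Q_i}(\lambda)$. Let $B$ be rational. Symmetric Gaussian elimination checks the first constraint in \eqref{eq:C} and returns a rational violating direction if it fails. If it holds, then $B$ is positive definite, and the weights $\omega_B(z)$ and the matrix $F_{Q_i}(B)$ are rational and computable in polynomial time. The second constraint is checked directly, and the third by elimination.

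A violation of either one gives a concave function that is negative at $B$ and nonnegative on $\cC_{Q_i}(\lambda)$. It is $\E_{Q_i}\omega_B-1+\lambda\eta/2$ for the second constraint, and $u^\top(F_{Q_i}(B)+\rho I-2tB/\lambda)u$ with a rational $u$ for the third. The minimizers in \eqref{eq:var} give a rational supergradient, hence a separating hyperplane.

The set lies in a ball of radius $2p\Lambda$. So each search takes time polynomial in the input length and $\log(\Lambda/\Delta)$, and it succeeds whenever its target contains a ball of radius $\Delta/2$ \cite{gls}. The interior point steps are efficient by Lemma~\ref{lem:ip}. \qed
\end{proof}

\section{Proof of Theorem \ref{thm:round}}

\begin{proof}
By \eqref{eq:n}, the quantities $p$, $1/\eta$ and $\log^*(V/\rho)$ are at most $n$. So $|\Gamma|\le\mathrm{poly}(n,V/\rho)$, and
\[
N\le C\varepsilon^{-1}p\,\log^*(V/\rho)\,\log n\,\log^{5/2}(n/\delta).
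\]
If the constant in \eqref{eq:n} is large enough, each block has at least $Cp^7\eta^{-1}\log n$ records. This suffices for Lemma~\ref{lem:sample} with $\phi=1/(2Nn^2)$. The choice of $N$ suffices for Lemma~\ref{lem:ip} with $\phi=1/(2Jn^2)$. Thus, with probability at least $1-n^{-2}$, Lemma~\ref{lem:sample} holds for every block and every $b_{j+1}$ is an interior point. Assume this event.

We prove by induction on $j$ that some matrix in $\cC_Q(\lambda_j)$ has first entries $b_1,\dots,b_j$, where $\lambda_j=1+4hj$.

\textbf{Base case.} For $j=0$ this is Lemma~\ref{lem:exist}.

\textbf{Inductive step.} Let $B$ be such a matrix, and fix a block $i$. By Lemma~\ref{lem:sample}, $B\in\cC_{Q_i}(\lambda_j+h)$. Changing its free entries by a vector of norm at most $\Delta/2$ changes $B$ by at most $\Delta$ in operator norm. By Lemma~\ref{lem:fat}, all the resulting matrices lie in $\cC_{Q_i}(\lambda_j+2h)$. So the search in block $i$ succeeds.

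The matrix it finds lies in $\cC_Q(\lambda_j+3h)$ by Lemma~\ref{lem:sample}. After entry $j+1$ is rounded, it lies in $\cC_Q(\lambda_{j+1})$ by Lemma~\ref{lem:fat}. Hence, for each $i$, the set $\cC_Q(\lambda_{j+1})$ contains a matrix with first entries $b_1,\dots,b_j,a_i$. The value $b_{j+1}$ lies between two of the $a_i$, so convexity completes the step.

For $j=J$, the output itself lies in $\cC_Q(2)$. This gives \eqref{eq:round}. \qed
\end{proof}

\section{Proof of Theorem \ref{thm:dense}}

\begin{lemma}\label{lem:anchor}
Suppose that $B$ satisfies \eqref{eq:round} for the distribution of $z=(x,\tilde y)$. Define $M,\beta^0$ by \eqref{eq:blocks}, and let $\Sigma=\E[\omega_M(x)xx^\top]+\rho I$. Then
\[
\E[1-\omega_M(x)]\le\eta,\qquad tM\preceq\Sigma\preceq3M,\qquad\|\beta^0-\beta^*\|_M\le3/t .
\]
The same holds with $x_S,\beta^*_S$ in place of $x,\beta^*$ if $S$ contains the support of $\beta^*$.
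\end{lemma}

\begin{proof}
We have $z^\top B^{-1}z=\max_u(2\ip uz-u^\top Bu)$. Restricting the last entry of $u$ to zero gives $z^\top B^{-1}z\ge x^\top M^{-1}x$, so $\omega_M(x)\ge\omega_B(z)$. This proves the first claim. Together with the top-left block of \eqref{eq:round}, it also gives $tM\preceq\Sigma$. The bound $\Sigma\preceq3M$ follows from Lemma~\ref{lem:omega} and $\rho I\preceq2M$.

Let $v=(-\beta^*,1)$ and $b=v^\top Bv$. Completing the square gives $b\ge\|\beta^0-\beta^*\|_M^2$. Since $|\ip x{\beta^*}|\le V$, we have $|\ip vz|\le|\xi|+1/2$, so $\E|\ip vz|\le2$. By Lemma~\ref{lem:omega},
\[
\omega_B(z)\ip vz^2\le\min\{\ip vz^2,b\}\le\sqrt b\,|\ip vz| .
\]
Applying \eqref{eq:round} in direction $v$ gives $tb\le2\sqrt b+\rho\|v\|^2\le2\sqrt b+1$. Since $t\le1$, this forces $\sqrt b\le3/t$. \qed
\end{proof}

\begin{proof}[of Theorem~\ref{thm:dense}]
Each step is $(\varepsilon,\delta)$-DP and uses its own records. The stated sensitivities hold for all datasets, by clipping. The running time follows from Theorem~\ref{thm:priv}.

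For the error, write $\omega=\omega_M(x)$ and $\alpha=\tau^{-\zeta}=\tau d/(m\varepsilon)$. We have $\eta=\tilde O(d^8\log^*U/(n\varepsilon))$ and may assume $\eta\le1/2$. Then \eqref{eq:n} gives $d\le n$, $t\ge1/n$, $\alpha\ge1/n$ and
\begin{equation}\label{eq:m}
mt\varepsilon\ge C\sqrt d\,\ell^2,
\end{equation}
with $C$ as large as we wish. Each event used below fails with probability $O(n^{-2})$. Since $\cR\le1$, these failures add $O(1/n)$ to the expected error. In particular, we assume that Lemma~\ref{lem:anchor} applies.

\medskip
\noindent\textbf{The preconditioner.} The matrices $\Sigma^{-1/2}\omega xx^\top\Sigma^{-1/2}$ have norm at most $1/t$ and mean at most $I$. By the matrix Bernstein inequality and \eqref{eq:m}, their batch average is within $1/20$ of its mean. The Gaussian noise in $A$ has norm at most $C\sqrt d\,\ell/(m\varepsilon)\le t/20$. Since $tM\preceq\Sigma$, we get $0.9\,\Sigma\preceq H\preceq1.1\,\Sigma$. With $\bar x=H^{-1/2}x$, it follows that
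\begin{equation}\label{eq:white}
\omega\|\bar x\|^2\le2/t,\qquad\E[\omega\bar x\bar x^\top]\preceq2I,\qquad\E\|\omega\bar x\|^2\le2d .
\end{equation}

\medskip
\noindent\textbf{The recursion.} Let $v_k=H^{1/2}(\beta^*-\beta^k)$. We show by induction that $\|v_k\|\le r_k$. Lemma~\ref{lem:anchor} gives $\|v_0\|\le\sqrt{3.3}\cdot3/t\le6n$.

Before clipping, the vector computed from one record is $a+b$, where
\[
a=\omega\bar x\ip{\bar x}{v_k},\qquad b=\omega\bar x\,\xi .
\]
Let $e_k=g_k-\E a$. The update rule gives
\begin{equation}\label{eq:rec}
v_{k+1}=\bigl(I-H^{-1/2}\Sigma H^{-1/2}\bigr)v_k+\rho H^{-1/2}\beta^*-e_k .
\end{equation}
The first term has norm at most $r_k/9$. The second has norm at most $2\sqrt\rho\,\|\beta^*\|\le2/n$. It remains to bound $e_k$.

\medskip
\noindent\textbf{Bias.} We have $\E b=0$, and $\|a\|\le2r_k/t$ by \eqref{eq:white}. So clipping moves $a+b$ along $\bar x$ by at most $(\|b\|-\tau\sqrt d)_+$. The bias therefore has the form $\E[\omega\bar x\,\chi(x)]$, where Assumption~\ref{as:noise} gives
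\[
|\chi(x)|\le\E\Bigl[\Bigl(|\xi|-\frac{\tau\sqrt d}{\|\omega\bar x\|}\Bigr)_+\Bigm|x\Bigr]\le\Bigl(\frac{\|\omega\bar x\|}{\tau\sqrt d}\Bigr)^{\zeta}.
\]
Because $\zeta\le1$, Jensen's inequality and \eqref{eq:white} give $\E\chi^2\le2\alpha^2$. By Cauchy--Schwarz and \eqref{eq:white}, the bias has norm at most $2\alpha$.

\medskip
\noindent\textbf{Fluctuation.} The clipped vector has norm at most $\|a\|+\min\{\|b\|,G_k\}$. By \eqref{eq:white}, $\E\|a\|^2\le4r_k^2/t$. Since $G_k\ge\tau\sqrt d$,
\[
\E\min\{\|b\|,G_k\}^2\le G_k^{1-\zeta}\,\E\|b\|^{1+\zeta}\le G_k^{1-\zeta}(2d)^{\frac{1+\zeta}2}\le2G_k\sqrt d\,\alpha .
\]
By Bernstein's inequality for random vectors, the sampling error is at most
\[
C\ell\Bigl(\frac{r_k}{\sqrt{mt}}+\sqrt{\frac{G_k\sqrt d\,\alpha}{m}}+\frac{G_k}m\Bigr).
\]
The Gaussian noise has norm at most $C\ell\,G_k\sqrt d/(m\varepsilon)$. We add these bounds to the bias, apply the AM--GM inequality to the square root, and substitute $G_k$. This gives
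\[
\|e_k\|\le C\ell\Bigl(\alpha+\frac{r_k}{\sqrt{mt}}+\frac{r_k\sqrt d}{mt\varepsilon}\Bigr)\le C\ell\alpha+\frac{r_k}4,
\]
where the last step uses \eqref{eq:m}. For $C_0$ large enough, \eqref{eq:rec} now gives
\[
\|v_{k+1}\|\le r_k/2+C_0\ell\alpha/2=r_{k+1}.
\]

\medskip
\noindent\textbf{Conclusion.} We have $r_T\le C\ell\alpha$, and $\E[\omega\ip x{\beta^T-\beta^*}^2]\le2r_T^2$ by \eqref{eq:white}. Hence
\[
\cR(\beta^T)\le\E\bigl[\omega\,|\ip x{\beta^T-\beta^*}|\bigr]+\E[1-\omega]\le C\ell\alpha+\eta .
\]
Finally, $\alpha=(d/(m\varepsilon))^{\zeta/(1+\zeta)}$ and $m\ge cn/\log n$. \qed
\end{proof}

\section{Proof of Theorem \ref{thm:sparse}}

\begin{proof}
\textbf{Privacy.} Replacing a record of $D_2$ changes each score by at most $2\tau+1\le3\tau$. So each weight, and also $Z$, changes by a factor of at most $e^{3\varepsilon/16}$. This gives $\varepsilon$-DP with respect to $D_2$.

Now replace a record of $D_1$, and use primes for the new quantities. Put $\delta_1=\delta w_0/3$. For a set $O$ of outputs, let
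\[
W(O)=w_0\mathbf 1\{0\in O\}+\int\mathbf 1\{\beta\in O\}\,w\,d\pi .
\]
The probability of $O$ is $W(O)/Z$. A draw from $\pi$ is $(\varepsilon/2,\delta_1)$-DP, and $0\le w\le1$. Hence $W(O)\le e^{\varepsilon/2}W'(O)+\delta_1$ and $Z'\le e^{\varepsilon/2}Z+\delta_1$. Using $Z\ge w_0$,
\[
\frac{W(O)}Z\le e^{\varepsilon/2}\,\frac{W'(O)}{Z'}\cdot\frac{Z'}Z+\frac{\delta_1}{w_0}\le e^{\varepsilon}\,\frac{W'(O)}{Z'}+\frac{3\delta_1}{w_0}.
\]
This proves privacy.

For the error, put $\alpha=\tau^{-\zeta}=(K/(m\varepsilon))^{\zeta/(1+\zeta)}$. We may assume $\tau\ge4$ and $\eta\le1/2$, since otherwise the bound is trivial. The parameters satisfy
\begin{equation}\label{eq:par}
\nu m\alpha=K/16,\qquad\tau K\le m\alpha .
\end{equation}
Since $\log(1/\delta_1)=\tilde O(s)$, condition \eqref{eq:n} gives $\eta=\tilde O(s^{11}\log^*U/(n\varepsilon))$ and $t\ge1/n$. Assumption~\ref{as:noise} gives
\begin{equation}\label{eq:psi}
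\bigl|\E[\psi_\tau(\xi)\mid x]\bigr|\le\alpha,\qquad\E[\psi_\tau(\xi)^2\mid x]\le\tau\alpha .
\end{equation}

\medskip
\noindent\textbf{The prior contains good candidates.} Call $(\beta,E)$ \emph{good} if $\Pr[x\notin E]\le2\eta$ and $|\ip x{\beta-\beta^*}|\le2/n$ on $E$.

Fix a set $S$ of size $s$ that contains the support of $\beta^*$. It is drawn with probability at least $d^{-s}$. By Theorem~\ref{thm:round} and Markov's inequality, with probability $1-O(n^{-2})$ over $D_1$, the run of DP-Round on $S$ succeeds with probability at least $1/2$ over its own coins. When it succeeds, Lemma~\ref{lem:anchor} gives $\Pr[x\notin E]\le2\eta$, because $\omega_M<1/2$ outside $E$. The lemma also shows that $\|\beta_S-\beta_S^*\|_M\le1/n$ with probability $(t/(4n))^s$ over $v$. In that case the candidate is good. Thus
\[
\pi(\text{good})\ge\tfrac12\,d^{-s}(4n^2)^{-s}\ge e^{-K}.
\]

\medskip
\noindent\textbf{Good candidates have large weight.} Fix a good candidate and condition on the covariates of $D_2$. Replacing each residual by $\xi_i$ changes the first part of the score by at most $1$. As $u$ ranges over $2s$-sparse vectors, the signs of $\ip{x_i}{u}$ form at most $(dn)^{O(s)}\le e^K$ patterns. By \eqref{eq:psi}, Bernstein's inequality and a union bound, the first part is at most
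\[
1+m\alpha+C\bigl(\sqrt{m\tau\alpha K}+\tau K\bigr)\le Cm\alpha
\]
with probability at least $1-n^{-2}$. By a Chernoff bound, the second part is at most $C\log n\le Cm\alpha$ with the same probability. Then $w\ge e^{-CK}$ by \eqref{eq:par}.

The prior is independent of $D_2$. By Markov's inequality, with probability $1-O(n^{-2})$ this bound on $w$ holds for at least half of the good candidates, measured by $\pi$. For $C_1$ large enough we get $Z\ge e^{K}w_0$. So the default output is used with probability $O(1/n)$.

\medskip
\noindent\textbf{Inaccurate candidates have small weight.} Fix any candidate $\theta=(\beta,E)$, and write $r=\ip x{\beta^*-\beta}$. Define
\[
g(x,y)=\mathbf 1\{x\in E\}\,\psi_\tau(\xi+r)\operatorname{sign}(r)+\mathbf 1\{x\notin E\}.
\]
Taking $u=\beta^*-\beta$ shows that $\mathrm{score}(\theta)\ge\sum_ig(x_i,y_i)-4\eta m$.

The function $a\mapsto\E[\psi_\tau(\xi+a)\mid x]$ is nondecreasing. For $|a|\le\tau/2$ its slope is at least $\Pr[|\xi|<\tau/2\mid x]\ge1/2$. So for $x\in E$, \eqref{eq:psi} gives
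\[
\E[g\mid x]\ge\tfrac14\min\{|r|,\tau\}-\alpha,\qquad\E[g^2\mid x]\le2\tau\alpha+2\tau\min\{|r|,\tau\}.
\]
Since $\nu\tau\le1/16$, it follows that $\E g-\nu\,\E g^2\ge\cR(\beta)/8-2\alpha$. Using $e^{-a}\le1-a+a^2$ for $|a|\le1$, we obtain
\[
\E_{D_2}\,w(\theta)\le\exp\bigl(-\nu m\,(\cR(\beta)/8-2\alpha-4\eta)\bigr).
\]
If $\cR(\beta)\ge32\eta+C_2\alpha$ with $C_2$ large enough, this is at most $e^{-K}w_0$ by \eqref{eq:par}. Because $Z\ge w_0$, the total probability of selecting such a candidate is at most $e^{-K}$. Therefore $\E\,\cR(\hat\beta)\le32\eta+C_2\alpha+O(1/n)$. \qed
\end{proof}

\section{Proof of Theorem \ref{thm:lower}}

\begin{proof}
It suffices to prove the bound for each summand separately.

\medskip
\noindent\textbf{First summand.} We use $s$ copies of the two-point argument of \cite{bd}. Let $q=\min\{1,s/(6n\varepsilon)\}$, and let $\sigma$ be uniform in $\{\pm1\}^s$. Draw $x$ uniformly from $e_1,\dots,e_s$. Given $x=e_j$, let $y=\sigma_jq^{-1/(1+\zeta)}/2$ with probability $q$, and $y=0$ otherwise. Both assumptions hold with $\beta_j^*=\sigma_ja$, where $a=q^{\zeta/(1+\zeta)}/2$.

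Flipping $\sigma_j$ changes $nq/s$ records in expectation. Changing one record moves the output law by at most $e^\varepsilon-1+\delta\le3\varepsilon$ in total variation. So the two output laws are within distance $1/2$. It follows that $\sigma_j\hat f(e_j)\le0$ with probability at least $1/4$, and $\E\,\cR(\hat f)\ge a/4$.

\medskip
\noindent\textbf{Second summand: the models.} We reduce from the interior point problem. Set
\[
L=\lfloor\sqrt{\log U}\rfloor,\qquad W=\lceil6\log(100L)\rceil,\qquad R=100n .
\]
The condition on $U$ gives $R^{WL}\le U$. Let $N\ge1$ be the largest integer with $N\le\sqrt{\varepsilon/(50\delta)}$ and $N<c\log^*L$, where $c$ is the constant of Lemma~\ref{lem:iplow}. Then $N=\Omega(\min\{\log^*U,\sqrt{\varepsilon/\delta}\})$.

The $(1/5,1/(50N^2))$-DP mechanisms from $[L]^N$ to $[L]$ form a compact convex set. By Lemma~\ref{lem:iplow} and the minimax theorem, there is a distribution $\mu$ on $[L]^N$ under which each of them finds an interior point with probability below $3/4$.

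For signs $\sigma_1,\dots,\sigma_{WL}$, define a two-dimensional parameter, and one covariate for each \emph{level} $l\in[WL]$:
\[
\beta(\sigma)=\frac12\Bigl(\sum_{i=1}^{WL}\sigma_iR^{-i},\ 1\Bigr),\qquad
x_l(\sigma)=\Bigl(R^l,\ -\sum_{i<l}\sigma_iR^{l-i}\Bigr).
\]
The vector $x_l$ has integer entries of size at most $U$, and it depends only on $\sigma_1,\dots,\sigma_{l-1}$. Moreover,
\begin{equation}\label{eq:digit}
\ip{x_l}{\beta(\sigma)}=\frac{\sigma_l}2+\frac12\sum_{i>l}\sigma_iR^{l-i},
\end{equation}
and the last term has absolute value at most $1/(2R-2)$. Divide the levels into $L$ consecutive \emph{groups} of size $W$.

Let $k=\lfloor s/2\rfloor$ and $q=\min\{1/2,\,kN/(20n\varepsilon)\}$. Take $k$ disjoint pairs of coordinates. Independently for each pair $j$, draw a list $a^{(j)}\sim\mu$ and uniform signs $\sigma^{(j)}$, and let $\beta^*$ equal $\beta(\sigma^{(j)})$ on that pair. All other entries of $\beta^*$ are zero.

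With probability $1-q$, the covariate is $x=0$. Otherwise choose $j\in[k]$ and $i\in[N]$ uniformly, choose a uniform level $l$ in group $a_i^{(j)}$, and let $x$ equal $x_l(\sigma^{(j)})$ on pair $j$ and zero elsewhere. The noise is independent $N(0,1)$. Every such model has the properties listed in the theorem.

Suppose that some $(\varepsilon,\delta)$-DP algorithm has expected error at most $q/100$ on all of these models. We derive a contradiction, which proves the bound.

\medskip
\noindent\textbf{The reduction.} Given $a\in[L]^N$, choose $j$ uniformly and set $a^{(j)}=a$. Draw the other lists and all the signs as above. Sample $n$ records and run the algorithm to get $\hat f$. For each group $g$, let $\mathrm{err}(g)$ be the average truncated error of $\hat f$ on the $W$ covariates of group $g$ in pair $j$. Output the largest $g$ with $\mathrm{err}(g)\le1/10$, or $1$ if there is none.

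\medskip
\noindent\textbf{The reduction is private.} Fix $j$, the other lists and the signs. Let $a,a'$ differ in entry $i$. The number $Y$ of records generated from that entry is binomial, with $\E Y=nq/(kN)\le1/(20\varepsilon)$. The other records have a common law $P_0$ under $a$ and $a'$.

Fix an event. Let $\pi,\pi'$ be its probabilities under $a,a'$, and let $\pi_0$ be its probability when all $n$ records come from $P_0$. Replacing the $Y$ special records by draws from $P_0$ and using group privacy gives
\[
\pi\le\E\bigl[e^{\varepsilon Y}(\pi_0+Y\delta)\bigr],\qquad\pi'\ge\E\bigl[e^{-\varepsilon Y}\pi_0-Y\delta\bigr].
\]
We have $\E e^{\varepsilon Y}\le e^{0.1}$, $\E e^{-\varepsilon Y}\ge e^{-0.05}$ and $\E[Ye^{\varepsilon Y}]\le e^{1.1}\E Y$. Hence $\pi\le e^{0.15}\pi'+\delta/\varepsilon$. Since $\delta/\varepsilon\le1/(50N^2)$, the reduction is $(1/5,1/(50N^2))$-DP.

\medskip
\noindent\textbf{The reduction is accurate.} Let $a\sim\mu$. Then $j$ is independent of the model and of $\hat f$, so $\E[N^{-1}\sum_i\mathrm{err}(a_i)]\le1/100$. With probability at least $0.9$, some $a_i$ has $\mathrm{err}(a_i)\le1/10$, and the output is at least $\min_ia_i$.

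Call a sign of pair $j$ \emph{late} if its group exceeds $\max_ia_i$. No sampled covariate depends on the late signs. By \eqref{eq:digit}, they shift the mean of each response by at most $1/(2R-2)$. Deleting these shifts changes the joint law of the signs and the data by at most $n/(2R-2)\le0.01$ in total variation. Afterwards, given $a$ and $j$, the late signs are independent of $\hat f$ and of the other signs.

Condition on all but the late signs, and reveal the late signs in order. At each late level $l$, the prediction at $x_l$ is determined before $\sigma_l$ is revealed. So with conditional probability at least $1/2$ it does not have the sign of $\sigma_l$. Each such mistake costs at least $0.49$, by \eqref{eq:digit}. A group with $\mathrm{err}(g)\le1/10$ has at most $0.21W$ mistakes. By the Azuma--Hoeffding inequality, a given late group has this property with probability at most $e^{-W/6}\le1/(100L)$.

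A union bound shows that the output exceeds $\max_ia_i$ with probability at most $0.02$. So the reduction finds an interior point with probability at least $0.88$. This contradicts the choice of $\mu$. \qed
\end{proof}

\section{Proof of Theorem \ref{thm:half}}

\begin{proof}
Let $z=(x,1)$ and $p=d+1$. The system $y\ip vz\ge1$, taken over all labeled grid points, is feasible. By Cramer's rule it has a solution $v$ with $\|v\|\le W:=(pU)^{p+1}$.

\medskip
\noindent\textbf{A weak learner.} Let $Q$ be any distribution on labeled grid points. Run DP-Round with $\eta=1/2$, so that $t=1/(8p)$, and with $\rho=t/(4W^2)$. Suppose that \eqref{eq:round} holds, and put $b=v^\top Bv$. By Lemma~\ref{lem:omega},
\[
b\ge\E_Q[\omega_B\ip vz^2]\ge\E_Q\,\omega_B\ge1/2 .
\]
So \eqref{eq:round} gives $\E_Q[\omega_B\ip vz^2]\ge tb-\rho W^2\ge tb/2$.

Define $\varphi(z)=\sqrt{\omega_B(z)}\,B^{-1/2}z$ and the unit vector $\bar v=B^{1/2}v/\sqrt b$. Then $\|\varphi\|\le1$, and
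\[
\E_Q\bigl[y\ip{\bar v}{\varphi}\bigr]=\E_Q|\ip{\bar v}{\varphi}|\ge\E_Q\ip{\bar v}{\varphi}^2\ge t/2 .
\]
Thus $\mu=\E_Q[y\varphi]$ has norm at least $t/2$. On fresh records, the Gaussian mechanism gives $\hat\mu$ with $\|\hat\mu-\mu\|\le t/8$. The function $g=\ip{\hat\mu/\|\hat\mu\|}{\varphi}$ then satisfies $|g|\le1$ and $\E_Q[yg]\ge t/4$.

This weak learner is $(\varepsilon,\delta)$-DP and runs in polynomial time. For any sample size $n_0$ above a threshold of order $\tilde O(p^8\varepsilon^{-1}\log^*U)$, it fails with probability $O(n_0^{-2})$.

\medskip
\noindent\textbf{Boosting.} Let $\gamma=\alpha t/4$, $T=\lceil2/\gamma^2\rceil+1$ and $f_0=0$. Take $n_0\ge CT$. In round $k=0,\dots,T-1$, define $q_k=\min\{1,e^{-yf_k(x)}\}$. Let $Q_k$ be the data distribution reweighted by $q_k$.

Take $n_0$ groups of fresh records, each of size $\lceil\alpha^{-1}\log(100n_0T)\rceil$. Accept each record with probability $q_k$. Keep the first accepted record of each group, or a fixed dummy record if there is none. Run the weak learner on these $n_0$ records to get $g_k$, and set $f_{k+1}=f_k+\gamma g_k$. A record affects at most one input of one round, so the procedure is $(\varepsilon,\delta)$-DP.

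With probability at least $0.95$, in every round with $\E q_k\ge\alpha$ each group yields a draw from $Q_k$ and the weak learner succeeds. Let $\Phi(a)=1-a$ for $a\le0$ and $\Phi(a)=e^{-a}$ for $a>0$. Then $\Phi'$ is $1$-Lipschitz and $-\Phi'(yf_k)=q_k$. In each such round,
\[
\E\,\Phi(yf_{k+1})\le\E\,\Phi(yf_k)-\gamma\,\E[q_k\,yg_k]+\frac{\gamma^2}2\le\E\,\Phi(yf_k)-\frac{\gamma^2}2 .
\]
The potential starts at $1$ and is nonnegative, so $\E q_k<\alpha$ for some $k<T$. For this $k$, we have $\Pr[yf_k(x)\le0]<\alpha$.

Finally, select among the classifiers $\operatorname{sign}f_k$ by the exponential mechanism, scoring each by its number of mistakes on $C\alpha^{-2}\varepsilon^{-1}\log T$ fresh records. With probability at least $0.95$ this adds at most $\alpha$ to the error. The sample size and running time are as stated. \qed
\end{proof}

\end{document}
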